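# Punctual Users Accelerate FedDR: Square-Root Rates from Relaxation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedDR is a federated Douglas–Rachford method whose known guarantees depend on how often each user participates. We ask whether it also matters how regularly they do so, and we show that it does. When users return at nearly constant, well-spread intervals, FedDR with its usual stepsize $1/(3L)$ and suitable constant relaxations is an accelerated method. It needs no momentum variable and keeps its descent property. For convex losses with condition number $\kappa$ and $m$ groups served in turn, it needs $O((m\sqrt\kappa+\kappa)\log(1/\varepsilon))$ rounds. At the same stepsize and participation rate, independent sampling and random reshuffling need $\Omega(m\kappa)$ rounds for every relaxation in $(0,2]$. For $\ell$-weakly convex losses, the factor $mL$ in the known stationarity bound improves to $m\sqrt{\ell L}+L$. The analysis allows unequal periods, jitter, delays, convex regularizers and inexact local solves.

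## 1 Introduction

In federated learning, a server minimizes an average of $n$ private losses while hearing from only a few users per round. Tran-Dinh, Pham, Phan and Nguyen [1] proposed **FedDR** and **asyncFedDR** for this task. If each user is sampled with probability $1/m$, FedDR finds an $\varepsilon$-stationary point in $O(mL\Delta\varepsilon^{-2})$ rounds. Here $L$ is the smoothness constant and $\Delta$ is the initial objective gap.

**The question.** The analysis in [1] rests on a *sure* descent lemma, which holds whichever users are active. Randomness only ensures that everyone is heard often enough. The method also has a relaxation parameter $\alpha$, which brings no improvement in order in that analysis. Suppose that users report by the clock, as a phone that checks in every night would. Can FedDR exploit this regularity?

**Our goal and approach.** We show that regularity and over-relaxation together produce acceleration. For $\alpha$ near $2$, a user approximately reflects its local model through the server's model. The server's model is then the midpoint of two successive local models. If visits are evenly spaced, the trapezoidal rule cancels the first-order effect of stale information. Sure descent pays for the remaining error.

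**Contribution.** Let user $i$ have period $m_i$, let $M$ be the root mean square of the periods, and let $B\ge1$ bound the timing errors, measured in rounds.

- **(a)** A block of FedDR rounds achieves a fixed fraction of the progress of one long proximal point step on the whole objective (Theorem 3.1).
- **(b)** For convex losses and an objective with quadratic growth, FedDR needs $O((m_{\max}+M\sqrt\kappa+B\kappa)\log(\Delta/\varepsilon))$ rounds. For $\ell$-weakly convex losses, the leading term is $O((m_{\max}\ell+M\sqrt{\ell L}+BL)\Delta\varepsilon^{-2})$.
- **(c)** The acceleration disappears under independent sampling, and even under reshuffling. The term $B\kappa$ is necessary for FedDR with $\eta\le1/L$, and the term $M\sqrt\kappa$ is necessary for every span method (Section 4).

**Related work and comparison.** The closest published guarantees for cyclic orders concern incremental aggregated methods: PIAG [2], DIAG [3] and Prox-DFinito [4]. Up to logarithms, they need $O(\kappa)$ passes over the users. We obtain $O(\sqrt\kappa+\kappa/m)$ passes. Cyclic and periodic participation have also been studied for FedAvg and SCAFFOLD [5, 6], without acceleration in $\kappa$.

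Square-root rates are known by three other routes.

- FedSplit [7] uses full participation, strongly convex losses and the long stepsize $1/\sqrt{\mu L}$. Its local problems have condition number $\sqrt\kappa$. Ours have condition number at most $2$.
- Point-SAGA [8] and its minibatch version need $\tilde O(m+\sqrt{m\kappa})$ rounds; see [9] for the current picture. They rely on fresh random sampling. Proposition 4.3 rules out that rate on our schedules.
- One can wait for every user and then take a step of Nesterov's method [10], or of its weakly convex extension [11]. The leading factors are then $m_{\max}\sqrt\kappa$ and $m_{\max}\sqrt{\ell L}$. When the terms containing $B$ are of lower order, FedDR matches these, and it improves on them if $M\ll m_{\max}$.

The mechanism is related to Young's theory of successive over-relaxation for consistently ordered linear systems [12], and to Garabedian's reading of it as a damped wave equation [13]. Those arguments concern linear problems. Acceleration on quadratics need not extend further, as the heavy-ball method shows [14]. The globally accelerated over-relaxation method of [15] uses explicit momentum. We know of no earlier acceleration theorem for short-step FedDR.

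Our Lyapunov function is that of [1], a Douglas–Rachford envelope [16], with a delay term of the kind used in [1, 17]. The new ingredient is Lemma A.3.

**Content.** Section 2 gives the model, Section 3 the guarantees, and Section 4 the lower bounds. All proofs are in the Supplementary Document.

## 2 Optimization and Participation Models

We consider
$$\min_{x\in\mathbb R^p}\Big\{F(x):=f(x)+g(x)=\frac1n\sum_{i=1}^nf_i(x)+g(x)\Big\},$$
where $g$ is proper, closed and convex.

**Assumption 2.1 (Boundedness from below).** $F^\star:=\inf F>-\infty$.

**Assumption 2.2 (Curvature).** Each $f_i:\mathbb R^p\to\mathbb R$ has an $L$-Lipschitz gradient, and $f_i+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$.

The case $\ell=L$ is the setting of [1], and $\ell=0$ is the convex case. We write $\Delta:=F(x^0)-F^\star$ and
$$\mathcal G_\eta(x):=\eta^{-1}\big(x-\mathrm{prox}_{\eta g}(x-\eta\nabla f(x))\big).$$
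As in [1], a point $x$ is *$\varepsilon$-stationary* if $\mathbb E\|\mathcal G_\eta(x)\|^2\le\varepsilon^2$.

Let $\mathcal S_k$ be the set of users active in round $k$. The mean waiting time at round $k$ is
$$\bar\omega^k:=\frac1n\sum_i\big(\min\{t\ge k:i\in\mathcal S_t\}-k\big).$$

**Assumption 2.3 (Punctuality).** There are periods $m_i\ge1$ and an integer $B\ge1$ such that:

1. User $i$ is first active before round $2m_i$. After each visit it returns with a gap $\gamma$ satisfying $|\gamma-m_i|\le\min\{B,m_i/2\}$.
2. $|\bar\omega^k-\bar\omega^l|\le B$ for all $k,l\ge0$.
3. A user $i\in\mathcal S_k$ reads the server's model with a delay $0\le d_i^k\le\min\{B,k\}$.

We set $M^2:=\frac1n\sum_im_i^2$ and $m_{\max}:=\max_im_i$.

**Examples.** In *round-robin* participation, $m$ equal groups are served in a fixed cyclic order. In a *staggered* schedule, all gaps equal $m_i$, and all phases occur equally often among the users of each period. In both cases $\bar\omega^k$ is constant, so $B=1$ if there are no delays.

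Users need not coordinate. Suppose they have exact integer periods and independent uniform phases. By Hoeffding's inequality and a union bound, item 2 holds over $K$ rounds with probability at least $1-\rho$ for $B=\lceil M\sqrt{2\log(2K/\rho)/n}\rceil$. Our estimates up to round $k$ use item 2 only up to round $k+B$.

## 3 FedDR with Punctual Users and Its Convergence Guarantee

> **Algorithm 1 (FedDR [1], with delayed reads)**
>
> **Initialization.** Take $x^0\in\operatorname{dom}F$. Set $x_i^0:=x^0$, $y_i^0:=x^0+\eta\nabla f_i(x^0)$ and $\hat x_i^0:=2x_i^0-y_i^0$. Set $\tilde x^0:=\frac1n\sum_i\hat x_i^0$ and $\bar x^0:=\mathrm{prox}_{\eta g}(\tilde x^0)$.
>
> **For $k=0,1,\dots$**
>
> 1. [*Local update*] Each $i\in\mathcal S_k$ computes
> $$y_i^{k+1}:=y_i^k+\alpha_i(\bar x^{k-d_i^k}-x_i^k),\quad x_i^{k+1}:=\mathrm{prox}_{\eta f_i}(y_i^{k+1}),\quad \hat x_i^{k+1}:=2x_i^{k+1}-y_i^{k+1}.$$
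> The other users keep their variables.
> 2. [*Server update*] Set $\tilde x^{k+1}:=\tilde x^k+\frac1n\sum_{i\in\mathcal S_k}(\hat x_i^{k+1}-\hat x_i^k)$ and $\bar x^{k+1}:=\mathrm{prox}_{\eta g}(\tilde x^{k+1})$.

The updates are those of [1], except that users with different periods may use different relaxations. We initialize so that $x_i^0=x^0$, which costs one message per user.

Choose an integer $N\ge m_{\max}$ and a number $H$ with
$$\max\{64B,\ M^2/N,\ N\ell/L\}\le H\le N,\tag{1}$$
and set
$$\eta:=\frac1{3L},\qquad \alpha_i:=\frac2{1+\delta_i},\qquad \delta_i:=\frac{m_i}N+\frac H{m_i}.\tag{2}$$

**Inexact evaluation.** A user may instead choose any $x_i^{k+1}$ and store $y_i^{k+1}:=x_i^{k+1}+\eta\nabla f_i(x_i^{k+1})$, provided that
$$y_i^{k+1}=y_i^k+\alpha_i(\bar x^{k-d_i^k}+e_i^k-x_i^k)\quad\text{with}\quad\|e_i^k\|\le\tfrac{\delta_i}{16}\|x_i^{k+1}-x_i^k\|.\tag{3}$$
Exact evaluation corresponds to $e_i^k=0$. Condition (3) can be met with $O(\log(2+1/\delta_i))$ gradient evaluations (Section A.5). All results of this section allow it.

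**Illustrative example.** Let $g=0$, let every $f_i$ be linear with gradient $G$, and let $\alpha=2/(1+\delta)$. Under independent sampling at rate $1/m$, the server's expected step is $-\alpha\eta G/m$. Under round-robin participation, steady motion with step $v$ requires $mv=\alpha(\frac{m-1}2v-\eta G)$, that is,
$$v=-\frac{2\eta G}{1+m\delta}.$$
At $\alpha=2$ this is $m$ times faster. The next theorem controls this effect on general objectives.

### 3.1 Convergence of Algorithm 1

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold, and run Algorithm 1 with (1)–(2). Let*
$$\nu:=LH/N,\qquad \Phi(x):=\min_w\{F(w)+\nu\|w-x\|^2\}.$$
*There are an absolute constant $c\in(0,1)$ and a nonincreasing sequence $W^k$, with $F(\bar x^k)\le W^k\le F(x^0)$, such that*
$$W^{a+5N}\le(1-c)W^a+c\,\Phi(\bar x^a)\qquad\text{for all }a\ge0.\tag{4}$$

For any $\kappa\ge1$ with $\ell\le L/\kappa$, condition (1) is satisfied by
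$$N:=\lceil\max\{m_{\max},\,M\sqrt\kappa,\,64B\}\rceil,\qquad H:=\max\{64B,\,N/\kappa\}.\tag{5}$$
Then $\delta_i\ge2/\sqrt\kappa$, so a visit costs $O(\log2\kappa)$ gradient evaluations.

**Corollary 3.1 (Convex losses).** *In Theorem 3.1, let $\ell=0$. Suppose that $F$ has minimizers and $F(x)-F^\star\ge\frac\mu2\operatorname{dist}(x,\arg\min F)^2$ for all $x$, where $0<\mu\le L$. Use (5) with $\kappa=L/\mu$. For $\varepsilon\le\Delta/2$, we have $F(\bar x^k)-F^\star\le\varepsilon$ for all $k\ge K$, where*
$$K=O\big((m_{\max}+M\sqrt\kappa+B\kappa)\log(\Delta/\varepsilon)\big).$$

For nonconvex losses, (4) gives points that are close to nearly stationary points. A short second run, with the regularization familiar from [11], turns this into a bound on $\mathcal G_\eta$.

**Corollary 3.2 (Nonconvex losses).** *In Theorem 3.1, let $\ell>0$ and use (5) with $\kappa=L/\ell$. Let $T:=1+\lfloor66\nu\Delta/(c\varepsilon^2)\rfloor$, and draw $z$ uniformly from $\bar x^0,\bar x^{5N},\dots,\bar x^{5N(T-1)}$. Run Algorithm 1 from $z$ for $O(N\log2\kappa)$ further rounds on the losses $f_i+\nu\|\cdot-z\|^2$, with stepsize $1/(9L)$ and the same $\alpha_i$. The last iterate is $\varepsilon$-stationary for $F$. The total number of rounds is*
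$$O\Big(\frac{(m_{\max}\ell+M\sqrt{\ell L}+BL)\,\Delta}{\varepsilon^2}+N\log2\kappa\Big).$$

**Remark 3.1 (Comparison).** Under round-robin participation all users share one relaxation, which is about $2/(1+2/\sqrt\kappa)$ when $m\ge64\sqrt\kappa$. The leading factors are $m\sqrt\kappa+\kappa$ and $m\sqrt{\ell L}+L$. Contacting a fraction $1/\sqrt\kappa$ of the users per round therefore costs the same order of rounds as contacting all of them at this stepsize. The nonconvex gain over [1] has order $\min\{m,\sqrt{L/\ell}\}$. There is no gain when $\ell=L$. We have not optimized constants.

## 4 Lower Bounds

The first result shows that the participation rate does not determine the speed of FedDR. Serving every user exactly once per pass is not enough either.

**Proposition 4.1 (Random orders).** *Let $f_i(x)=\frac\mu2x^2$ and $g=0$. Run Algorithm 1 exactly and without delays, with $\eta\mu<1/7$ and any common $\alpha\in(0,2]$. Suppose that either*

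- *the sets $\mathcal S_k$ are independent and $\mathbb P(i\in\mathcal S_k)=1/m$, or*
- *each pass of $m$ rounds uses a fresh uniformly random ordered partition into $m$ equal groups.*

*Then $\mathbb EF(\bar x^k)\ge(1-7\eta\mu)^{2\lceil k/m\rceil+2}F(x^0)$.*

For $\eta\le1/L$ and large $\kappa$, halving the expected gap thus takes $\Omega(m\kappa)$ rounds. Here $\|\mathcal G_\eta\|^2=2\mu F$. Taking $\mu=2\varepsilon^2/\Delta$ shows that, for small $\varepsilon$, the iterates need $\Omega(mL\Delta\varepsilon^{-2})$ rounds to become $\varepsilon$-stationary, whatever $\ell$ is.

**Proposition 4.2 (Timing errors).** *Consider round-robin participation with $m\ge B$ and delays $d_i^k=k\bmod B$. There is a problem satisfying the hypotheses of Corollary 3.1 on which exact Algorithm 1 needs at least $B(\kappa/2-2)$ rounds to halve the gap, for all $\eta\le1/L$ and $\alpha_i\in(0,2]$.*

Finally, we compare FedDR with arbitrary *span methods*. Such a method starts from $0$, and every party may form linear combinations of the vectors it holds. User $i$ may apply $\nabla f_i$ and proximal maps of $f_i$ arbitrarily often. Vectors are exchanged only between the server and active users. We adapt the chain construction of [10, 18] and work in $\ell^2(\mathbb Z)$, where the proofs of our upper bounds also apply.

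**Proposition 4.3 (Span methods).** *Fix a staggered schedule with $M>1$, and let $\kappa=L/\mu>1$. There are $L$-smooth, $\mu$-strongly convex quadratics $f_i$ such that, with $g=0$, the server outputs $x^k$ of every span method satisfy*
$$\limsup_{k\to\infty}\,(F(x^k)-F^\star)^{1/k}\ge\exp\Big(-\sqrt{\tfrac{48}{(\kappa-1)(M^2-1)}}\Big).$$

On staggered schedules with $m_{\max}/M\le\sqrt\kappa\le M$ and $\kappa\ge2$, the linear rate of FedDR is therefore of optimal order among span methods.

---

# Supplementary Document

## A The Analysis of Algorithm 1

Multiplying $f_i$ and $g$ by $\eta$ and using stepsize $1$ leaves the iterates unchanged. In Sections A.1–A.4 we therefore take $\eta=1$ and $L=1/3$. The symbols $C$ and $\lesssim$ refer to absolute constants. Put
$$\theta:=\frac HN,\qquad\theta_i:=\frac{m_i\delta_i}N=\frac{m_i^2}{N^2}+\theta.$$
From (1) and (2),
$$\ell\le\nu=\frac\theta3,\qquad\theta\le\theta_i\le2,\qquad\frac1n\sum_i\theta_i\le2\theta,\qquad\delta_i\ge2\sqrt\theta\ge6\ell.\tag{6}$$

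### A.1 Preparatory identities

Define
$$D_i(w,x):=f_i(w)-f_i(x)-\langle\nabla f_i(x),w-x\rangle,\qquad P_i^k(w):=\tfrac12\|w-x_i^k\|^2-D_i(w,x_i^k).$$
Then $-\frac\ell2\|w-x\|^2\le D_i(w,x)\le\frac16\|w-x\|^2$, so $P_i^k\ge0$.

**The server.** Since $\hat x_i^k=x_i^k-\nabla f_i(x_i^k)$, the function $\mathcal M_k:=F+\frac1n\sum_iP_i^k$ equals $g+\frac12\|\cdot-\tilde x^k\|^2$ up to a constant. It is $1$-strongly convex with minimizer $\bar x^k$. Hence $V^k:=\mathcal M_k(\bar x^k)$ satisfies $V^k\ge F(\bar x^k)$ and
$$V^k+\tfrac12\|w-\bar x^k\|^2\le F(w)+\frac1n\sum_iP_i^k(w)\qquad\text{for all }w.\tag{7}$$
In particular, $V^0\le F(x^0)$.

**One visit.** For $i\in\mathcal S_k$, abbreviate
$$x=x_i^k,\quad x^+=x_i^{k+1},\quad s=s_i^k=x^+-x,\quad u=\nabla f_i(x^+)-\nabla f_i(x),\quad z=\bar x^{k-d_i^k}+e_i^k.$$
Then $\|u\|\le\|s\|/3$. By (3) and direct expansion,
$$\tfrac{1+\delta_i}2(s+u)=z-x,\qquad D_i(w,x^+)-D_i(w,x)=D_i(x,x^+)+\langle u,x-w\rangle.\tag{8}$$

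**The schedule.** For $i\in\mathcal S_k$, let $\gamma_i^k$ be the gap until its next visit, and put $\lambda_k:=\frac1n\sum_{i\in\mathcal S_k}\gamma_i^k$. An inactive user's waiting time drops by one, while an active user's changes from $0$ to $\gamma_i^k-1$. Thus
$$\lambda_k-1=\bar\omega^{k+1}-\bar\omega^k.\tag{9}$$
Consequently, the sum of $\lambda_k$ over at most $B$ consecutive rounds is at most $2B$.

### A.2 The descent property

Define the following quantities, all taken to be zero for $k<0$:
$$v^k:=\bar x^{k+1}-\bar x^k,\quad\sigma_k:=\frac1n\sum_{i\in\mathcal S_k}\|s_i^k\|,\quad E_k:=\frac1n\sum_{i\in\mathcal S_k}\delta_i\|s_i^k\|^2,\quad\beta_k:=\frac1n\sum_{i\in\mathcal S_k}\frac1{\delta_i}.$$
Nonexpansiveness of $\mathrm{prox}_g$ gives $\|v^k\|\le\frac43\sigma_k$. Since $1/\delta_i\le m_i/H\le2\gamma_i^k/H$, the sum of $\beta_k$ over $B$ consecutive rounds is at most $4B/H\le1/16$. Set
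$$U^k:=\frac89\sum_{l=k-B}^{k-1}E_l\sum_{t=k}^{l+B}\beta_t,\qquad W^k:=V^k+U^k.$$
Then $U^0=0$ and $0\le U^k\le\frac1{18}\sum_{l=k-B}^{k-1}E_l$.

**Lemma A.1 (Sure descent).** $W^{k+1}\le W^k-E_k/12$.

*Proof.* For an active user, (8) gives
$$
\begin{aligned}
P_i^k(\bar x^k)-P_i^{k+1}(\bar x^k)&=\langle s-u,\bar x^k-x\rangle-\tfrac12\|s\|^2+D_i(x,x^+)\\
&=\tfrac{\delta_i}2(\|s\|^2-\|u\|^2)+\big[D_i(x,x^+)-\tfrac12\|u\|^2\big]+\langle s-u,\bar x^k-z\rangle.
\end{aligned}\tag{10}
$$
The function $f_i+\frac\ell2\|\cdot\|^2$ is convex and $\frac23$-smooth. The standard inequality for such functions [10, Theorem 2.1.5] yields
$$D_i(x,x^+)+\tfrac\ell2\|s\|^2\ge\tfrac34\|u+\ell s\|^2.$$
Also $\|u\|^2\le\frac32\|u+\ell s\|^2+3\ell^2\|s\|^2$ and $\ell\le\frac13$. The bracket in (10) is therefore at least $-\ell\|s\|^2\ge-\frac{\delta_i}6\|s\|^2$. Using (3), the whole of (10) is at least
$$\Big(\frac49-\frac16-\frac1{12}\Big)\delta_i\|s\|^2-\frac43\|s\|\sum_{l=k-B}^{k-1}\|v^l\|.$$
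Since $V^{k+1}\le\mathcal M_{k+1}(\bar x^k)$, we obtain
$$V^{k+1}\le V^k-\frac7{36}E_k+\frac{16}9\sum_{l=k-B}^{k-1}\sigma_k\sigma_l.$$
Cauchy–Schwarz gives $\sigma_k^2\le E_k\beta_k$, so $\sigma_k\sigma_l\le\frac12(E_k\beta_l+E_l\beta_k)$. Moreover,
$$U^{k+1}-U^k=\frac89\Big(E_k\sum_{t=k+1}^{k+B}\beta_t-\beta_k\sum_{l=k-B}^{k-1}E_l\Big).$$
Adding the two displays gives $W^{k+1}-W^k\le(-\frac7{36}+\frac89\cdot\frac2{16})E_k=-E_k/12$. ∎

### A.3 Estimates over a block of rounds

Fix $a\ge0$ and $w\in\operatorname{dom}F$, and put $b:=a+5N$. Let $s_i^k:=0$ for inactive users. With all sums over $a\le k<b$, define
$$\mathcal E:=W^a-W^b,\quad\mathcal E_i:=\delta_i\sum_k\|s_i^k\|^2,\quad\Lambda_i:=\sum_k\|s_i^k\|,\quad\Lambda:=\sum_k\|v^k\|.$$
Put $R:=\|\bar x^a-w\|+\Lambda$ and $R_i:=R+4\Lambda_i$. Lemma A.1 gives $\frac1n\sum_i\mathcal E_i\le12\mathcal E$.

Two elementary facts will be used below. Every interval $[t,t+2m_i)$ with $t\ge0$ contains a visit of user $i$. At every visit, (3) and (8) give
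$$\|\bar x^{k-d_i^k}-x_i^k\|\le(1+\delta_i)\|s_i^k\|.\tag{11}$$

**Lemma A.2 (Displacement).** *For $a\le k\le b$, we have $\|\bar x^k-w\|\le R$ and $\|x_i^k-w\|\le R_i$. Moreover,*
$$\theta R^2+\frac1n\sum_i\theta_iR_i^2\lesssim\theta\|\bar x^a-w\|^2+\mathcal E.$$

*Proof.* The bound on $\bar x^k$ is the triangle inequality.

User $i$ has at least $\lfloor2N/m_i\rfloor\ge N/m_i$ visits in $[a+N,b)$. At one of them, $\|s_i^k\|\le m_i\Lambda_i/N$. At that visit $k-d_i^k\ge a$, and the right side of (11) is at most $(m_i/N+\theta_i)\Lambda_i\le3\Lambda_i$. So this local model is within $R+3\Lambda_i$ of $w$. Every other local model of user $i$ in the block is within $\Lambda_i$ of it.

User $i$ has at most $11N/m_i$ visits in the block, so Cauchy–Schwarz gives $\theta_i\Lambda_i^2\le11\mathcal E_i$. Since $\Lambda\le\frac4{3n}\sum_i\Lambda_i$ and $\theta\le\theta_i$, we also have $\theta\Lambda^2\lesssim\mathcal E$. The claim follows from (6). ∎

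Let $\psi(x):=\frac12\|x-w\|^2$. We weight the rounds by
$$\phi(t):=\sin^2\frac{\pi(t-a-2N)}N\quad\text{on }[a+2N,a+3N],\qquad\phi(t):=0\quad\text{elsewhere}.$$
This function has total variation $2$, its derivative is $2\pi^2/N^2$-Lipschitz, and $\sum_k\phi(k)=N/2$.

The next lemma compares a user's stale model, summed over all rounds, with the server's model at that user's visits.

**Lemma A.3 (Trapezoidal cancellation).** *For every user $i$,*
$$\sum_k\phi(k)P_i^k(w)\le\sum_{k:\,i\in\mathcal S_k}\gamma_i^k\,\phi(k)\,\psi(\bar x^{k-d_i^k})+CN(\theta_iR_i^2+\mathcal E_i).$$

*Proof.* Write $m=m_i$ and $\delta=\delta_i$, so that $m\delta=N\theta_i$. Let $t_0<\dots<t_r$ be the user's visits in $[a,b)$. Then $t_0<a+2N$ and $t_r\ge a+3N$.

For visit $j$, let $\zeta_j$ be the model read, $z_j=\zeta_j+e_j$ its perturbation in (3), $s_j$ the local step, and $x^{(j)}$ the new local model. Put
$$\psi_j:=\psi(x^{(j)}),\quad D_j:=D_i(w,x^{(j)}),\quad\gamma_j:=t_{j+1}-t_j,\quad\phi_j:=\phi(t_j),\quad\phi_j':=\phi_{j+1}-\phi_j.$$
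We have $\phi_0=\phi_r=0$, $\sum_j|\phi_j'|\le2$ and $|\psi_j\pm D_j|\le R_i^2$. Unless stated otherwise, sums run over $0\le j<r$.

*Step 1: the reflection.* For $j\ge1$, the second identity in (8) gives
$$(\psi_j+D_j)-(\psi_{j-1}+D_{j-1})\le\langle s_j+u_j,x^{(j-1)}-w\rangle+\tfrac23\|s_j\|^2,$$
where $u_j$ is the change of the gradient. Multiply by $\frac{1+\delta}2$. The first identity in (8) and convexity of $\psi$ then give
$$\psi_{j-1}+\tfrac{1+\delta}2\big[(\psi_j+D_j)-(\psi_{j-1}+D_{j-1})\big]\le\psi(z_j)+\tfrac{1+\delta}3\|s_j\|^2.$$
Multiply by $m\phi_j$ and sum over $1\le j\le r$. After summation by parts, the left side is
$$\sum_j\Big[m\phi_{j+1}\psi_j-\tfrac{m(1+\delta)}2\phi_j'(\psi_j+D_j)\Big].$$
The part proportional to $\delta$ has absolute value at most $m\delta R_i^2$. Also $m(1+\delta)\le2N\delta$. Hence
$$\sum_j\Big[m\phi_j\psi_j+\frac m2\phi_j'(\psi_j-D_j)\Big]\le m\sum_j\phi_j\psi(z_j)+N(\theta_iR_i^2+\mathcal E_i).\tag{12}$$

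*Step 2: the trapezoidal rule.* For $t_j<k\le t_{j+1}$, we have $P_i^k(w)=\psi_j-D_j$. On this interval, $\phi$ differs from its chord by $O(\gamma_j^2/N^2)$. The values of the chord sum to $\gamma_j\phi_j+\frac{\gamma_j+1}2\phi_j'$. Therefore
$$\sum_{t_j<k\le t_{j+1}}\phi(k)=\gamma_j\phi_j+\frac m2\phi_j'+\chi_j,\qquad|\chi_j|\le B|\phi_j'|+C\frac{\gamma_j^3}{N^2}.$$
Since $\gamma_j\le\frac32m$ and $\sum_j\gamma_j\le5N$, we have $\sum_j|\chi_j|\lesssim B+m^2/N\le N\theta_i$.

Multiply this formula by $\psi_j-D_j$ and sum over $j$. The term $\frac m2\phi_j'(\psi_j-D_j)$ is exactly the one in (12). Eliminating it gives
$$\sum_k\phi(k)P_i^k(w)\le\sum_j\phi_j\big[m\psi(z_j)+(\gamma_j-m)\psi_j-\gamma_jD_j\big]+CN(\theta_iR_i^2+\mathcal E_i).\tag{13}$$

*Step 3: nonconvexity, inexactness and jitter.* By (6),
$$-\sum_j\phi_j\gamma_jD_j\le\tfrac52N\ell R_i^2\le N\theta_iR_i^2.$$
If $\phi_j>0$, both $\zeta_j$ and $x^{(j)}$ lie within $R_i$ of $w$. By (3) and (11),
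$$\psi(z_j)\le\psi(\zeta_j)+\delta R_i\|s_j\|+\delta^2\|s_j\|^2,\qquad|\psi_j-\psi(\zeta_j)|\le(2+\delta)R_i\|s_j\|.$$
Since $m\delta\ge H\ge64B$, punctuality gives
$$|\gamma_j-m|(2+\delta)\le2B+m\delta/2\le m\delta.$$
Consequently,
$$m\psi(z_j)+(\gamma_j-m)\psi_j\le\gamma_j\psi(\zeta_j)+2m\delta R_i\|s_j\|+m\delta^2\|s_j\|^2.$$
The last two terms sum to at most $2N\theta_iR_i\Lambda_i+N\theta_i\mathcal E_i\lesssim N(\theta_iR_i^2+\mathcal E_i)$. Substituting into (13) proves the lemma. ∎

### A.4 The proof of Theorem 3.1

Monotonicity of $W^k$ and the bounds $F(\bar x^k)\le W^k\le F(x^0)$ follow from Section A.1 and Lemma A.1. It remains to prove (4).

Multiply (7) by $\phi(k)$ and sum over $k$. On the support of $\phi$,
$$\psi(\bar x^{k-d_i^k})\le\psi(\bar x^k)+R\sum_{l=k-B}^{k-1}\|v^l\|.$$
Lemmas A.2 and A.3 therefore give
$$
\begin{aligned}
\sum_k\phi(k)(V^k-F(w))\le{}&\sum_k(\lambda_k-1)\phi(k)\psi(\bar x^k)+R\sum_k\lambda_k\phi(k)\sum_{l=k-B}^{k-1}\|v^l\|\\
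&+CN(\theta\|\bar x^a-w\|^2+\mathcal E).
\end{aligned}
$$
The sequence $\phi(k)\psi(\bar x^k)$ vanishes at both ends of the block and has total variation at most $R^2+R\Lambda\le2R^2$. By (9), summation by parts and $|\bar\omega^k-\bar\omega^a|\le B$, the first term on the right is at most $2BR^2$. Exchanging the order of summation bounds the second term by $2BR\Lambda\le2BR^2$. Since $B\le N\theta$, Lemma A.2 absorbs both into the last term.

On the support of $\phi$, we have $U^k\le\frac{12}{18}\mathcal E$ and $W^k\ge W^a-\mathcal E$, so $V^k\ge W^a-2\mathcal E$. Dividing by $N/2$ yields an absolute constant $C_0\ge1$ such that
$$W^a\le F(w)+C_0\theta\|w-\bar x^a\|^2+C_0\mathcal E\qquad\text{for all }w.\tag{14}$$

Let $w^\star$ attain $\Phi(\bar x^a)$; it exists because $2\nu>\ell$. Take $w=\bar x^a+t(w^\star-\bar x^a)$ with $t=1/(6C_0)$. Weak convexity and $\ell\le\nu$ give
$$F(w)\le(1-t)W^a+tF(w^\star)+\tfrac{t\nu}2\|w^\star-\bar x^a\|^2.$$
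Since $C_0\theta t^2=t\nu/2$, inequality (14) becomes $t(W^a-\Phi(\bar x^a))\le C_0\mathcal E$. This is (4) with $c=t/C_0$. ∎

### A.5 Communication and local complexity

We return to the original scaling.

**Proof of Corollary 3.1.** Move from $\bar x^a$ a fraction $t:=\min\{1,\mu/(4\nu)\}$ of the way to the nearest minimizer. Convexity and quadratic growth give
$$\Phi(\bar x^a)-F^\star\le\Big(1-t+\frac{2\nu t^2}\mu\Big)(F(\bar x^a)-F^\star)\le\Big(1-\frac t2\Big)(W^a-F^\star).$$
By (4),
$$W^{a+5N}-F^\star\le(1-ct/2)(W^a-F^\star).\tag{15}$$
Thus $O((N/t)\log(\Delta/\varepsilon))$ rounds suffice. By (5),
$$N/t\le N+4H\kappa\lesssim m_{\max}+M\sqrt\kappa+B\kappa.\qquad∎$$

**Proof of Corollary 3.2.** Put $\Gamma:=F(z)-\Phi(z)$. Summing (4) over $T$ consecutive blocks gives $\mathbb E\Gamma\le\Delta/(cT)$.

Since $\ell\le\nu\le L$, the losses of the second run are convex and $3L$-smooth. Its objective $F_z:=F+\nu\|\cdot-z\|^2$ is $\nu$-strongly convex and has initial gap $\Gamma$. Reinitializing takes $O(N)$ rounds, and Assumption 2.3 is preserved by shifting time.

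For this run, (15) holds with $t=1/12$. Since $N/H\le\kappa$, after $O(N\log2\kappa)$ rounds its iterate $x$ satisfies
$$F_z(x)-\min F_z\le(H/N)\Gamma.$$
Both $x$ and $z$ lie within $\sqrt{2\Gamma/\nu}$ of the minimizer of $F_z$.

Let $\mathcal G_\eta^z$ be the gradient mapping of the regularized problem, with $\eta=1/(3L)$. A proximal gradient step decreases $F_z$ by at least $\frac\eta2\|\mathcal G_\eta^z(x)\|^2$, so $\|\mathcal G_\eta^z(x)\|^2\le6\nu\Gamma$. Nonexpansiveness gives
$$\|\mathcal G_\eta(x)-\mathcal G_\eta^z(x)\|\le2\nu\|x-z\|\le4\sqrt{2\nu\Gamma}.$$
Hence $\mathbb E\|\mathcal G_\eta(x)\|^2\le66\nu\,\mathbb E\Gamma\le\varepsilon^2$. Finally, $5NT\lesssim N+HL\Delta\varepsilon^{-2}$, and $HL\lesssim BL+m_{\max}\ell+M\sqrt{\ell L}$. ∎

**Meeting condition (3).** Let $y':=y_i^k+\alpha_i(\bar x^{k-d_i^k}-x_i^k)$. Starting from $\xi_0=x_i^k$, iterate the $\frac13$-contraction $\xi_{j+1}=y'-\eta\nabla f_i(\xi_j)$. Return $x_i^{k+1}=\xi_q$ for some $q\ge1$. Then
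$$\alpha_ie_i^k=\xi_q-\xi_{q+1},\qquad\|\xi_q-\xi_{q+1}\|\le3^{-q}\|\xi_1-\xi_0\|\le2\cdot3^{-q}\|\xi_q-\xi_0\|.$$
So (3) holds as soon as $3^q\ge16(1+1/\delta_i)$.

## B Proofs of the Lower Bounds

**Proof of Proposition 4.1.** Put $\epsilon:=\eta\mu$ and $\alpha':=\alpha/(1+\epsilon)\le2$. The algorithm reads
$$\bar x^k=\frac{1-\epsilon}n\sum_ix_i^k,\qquad x_i^{k+1}=x_i^k+\alpha'(\bar x^k-x_i^k)\quad(i\in\mathcal S_k).$$
By linearity we may take $x^0=1$. Let $A_k:=\mathbb E\frac1n\sum_ix_i^k$.

Under independent sampling, $A_{k+1}=(1-\alpha'\epsilon/m)A_k$.

Under reshuffling, let a pass begin at round $k_0$. Each group still holds its values from round $k_0$ when it is served, and it is chosen independently of those values. For $0\le l<m$, therefore,
$$A_{k_0+l+1}=A_{k_0+l}+\frac{\alpha'}m\big((1-\epsilon)A_{k_0+l}-A_{k_0}\big).$$
Thus $A_{k_0+l}=(1-b_l)A_{k_0}$, where $b_0=0$ and $b_{l+1}=b_l+\frac{\alpha'}m(\epsilon+(1-\epsilon)b_l)$. By induction,
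$$0\le b_l\le\epsilon\big((1+2/m)^l-1\big)\le7\epsilon\qquad(l\le m).$$

In both cases $\mathbb E\bar x^k\ge(1-7\epsilon)^{\lceil k/m\rceil+1}$. Jensen's inequality finishes the proof. ∎

**Proof of Proposition 4.2.** Let $f_i(x)=-x$, let $g$ be the indicator of $[0,2/\mu]$, and let $x^0=0$. Quadratic growth holds with constant $\mu$. Halving the gap requires $\bar x^k\ge1/\mu$.

Rounds $jB,\dots,jB+B-1$ have disjoint active sets, and all of them read $\bar x^{jB}$. Together they act as one round without delay. So $\bar x^k$ is the result of $T=\lceil k/B\rceil$ such merged rounds, the last of which may be partial.

In a merged round, (10) is nonnegative, because $u=0$, $D_i=0$, there is no delay, and $\delta_i=2/\alpha_i-1\ge0$. By (7), in the original scaling, $V$ decreases by at least $1/(2\eta)$ times the squared server step. The same holds for the initial step from $x^0$ to $\bar x^0$, starting from $F(x^0)=0$. Cauchy–Schwarz over these $T+1$ steps gives
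$$\bar x^k=-F(\bar x^k)\ge\frac{(\bar x^k)^2}{2\eta(T+1)}.$$
Hence $\bar x^k\le2(k/B+2)/L$, which proves the claim. ∎

**Proof of Proposition 4.3.** Extend the visits of user $i$ periodically to $\mathbb Z$. Partition $\mathbb Z$ into blocks of length $m_i$ whose right endpoints are these visits. Let $\Pi_i$ be the orthogonal projection of $\ell^2(\mathbb Z)$ that averages over each block. With $e_0$ the unit vector at $0$, define
$$f_i(x):=\frac{L-\mu}2\|x-\Pi_ix\|^2+\frac\mu2\|x-e_0\|^2.$$
If $i\in\mathcal S_k$, the gradient and proximal maps of $f_i$ preserve the subspace of vectors supported in $(-\infty,k]$. By induction, every vector held by the server after round $k$ lies in this subspace. Therefore
$$F(x^k)-F^\star\ge\tfrac\mu2(x^\star_{k+1})^2,\tag{16}$$
where $x^\star$ is the minimizer.

Because the schedule is staggered, $\bar\Pi:=\frac1n\sum_i\Pi_i$ is convolution with the law of $X=Y-Y'$. Here $I$ is a uniformly random user, and given $I$, the variables $Y,Y'$ are independent and uniform on $\{1,\dots,m_I\}$. The variable $X$ is symmetric, and $\mathbb EX^2=(M^2-1)/6$. With $q:=1-1/\kappa$, the optimality condition gives
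$$x^\star=\kappa^{-1}\sum_{j\ge0}q^j\,\bar\Pi^je_0,$$
which has nonnegative entries.

Let $h:=\sqrt{12/((\kappa-1)(M^2-1))}$. Then
$$\mathbb Ee^{hX}=\mathbb E\cosh(hX)\ge1+\tfrac12h^2\,\mathbb EX^2=1/q.$$
It follows that
$$\sum_{t\in\mathbb Z}e^{ht}x_t^\star=\kappa^{-1}\sum_{j\ge0}\big(q\,\mathbb Ee^{hX}\big)^j=\infty.$$
The part of this sum with $t\le0$ is finite, so $\limsup_{t\to\infty}(x_t^\star)^{1/t}\ge e^{-h}$. Together with (16), this proves the proposition. ∎
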